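# Beyond Zero Variance: The Statistical Limit of Diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero variance portfolio interpolates $T$ observations on $N\gg T$ assets. With pervasive factors and homoskedastic idiosyncratic returns, it is known to attain the oracle risk when $N\ll T^2$. We determine how far a short sample can diversify. Every interpolating rule has a variance floor of order $T^{-2}$, however many assets are available. A contour average of ridge portfolios lowers the floor to order $T^{-3}$ when the factors are serially independent, even if the idiosyncratic returns have an arbitrary, unknown serial covariance with bounded spectrum. No rule does better. For Gaussian factors we find the exact minimax constant, which is governed by the free Fisher information of that spectrum. The oracle risk is therefore uniformly attainable if and only if $N\ll T^3$. If the factor path is unrestricted, the threshold returns to $T^2$ and interpolation is rate optimal. All results extend to weak factors.

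Keywords: Factor Model, Free Fisher Information, Interpolation, Minimax Risk, Minimum Variance Portfolio

## 1 Introduction

Consider a market with a few common factors whose loadings differ across assets. An investor who knows the covariance matrix can hedge the factors and reduce her variance to order $1/N$. An investor who must learn the hedge from $T$ observations faces a harder problem, particularly when $T$ is a month of daily returns and $N$ is in the thousands.

Chang, Ding, Shi and Zhang (2026), henceforth CDSZ, show that she can succeed by overfitting. Their zero variance portfolio (ZVP) has no in-sample risk at all, yet a suitably weighted version attains the oracle out-of-sample (OOS) variance when $N\gg T$. They conclude that a very large cross section is an advantage. Their theory, however, assumes serially independent idiosyncratic returns, and for pervasive factors it requires $N\ll T^2$. The same restriction is familiar from factor inference (Bai, 2003).

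This paper asks whether the benefit of more assets continues indefinitely, and whether interpolation is the right way to obtain it. We answer both questions by computing the minimax OOS variance.

### 1.1 The Floor of ZVP

Let the $N\times T$ matrix of returns follow a model with $r$ latent factors,
$$
R=BF+E,\qquad E=\Omega^{1/2}Z\Psi^{1/2}. \tag{1}
$$
Here $\Omega$ describes cross-sectional dependence. The $T\times T$ matrix $\Psi$ describes serial correlation and changing volatility. All that is known about $\Psi$ is that its eigenvalues lie in an interval $[a,b]$. This error structure is standard in the factor literature (Onatski, 2010; Ahn and Horenstein, 2013), and CDSZ study the case $\Psi=I_T$.

A weight $\omega$ belongs to $\Delta_N=\{\omega:\mathbf 1^\top\omega=1\}$. Its OOS variance on independent test data is
$$
\mathbb V(\omega)=\omega^\top(BB^\top+\Omega)\omega=\|B^\top\omega\|^2+\omega^\top\Omega\omega ,
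$$
and the oracle weight $\omega^*$ minimizes it. The ZVP weight $\widehat\omega$ is the shortest $\omega\in\Delta_N$ with $R^\top\omega=0$.

An interpolating portfolio hedges the estimated loadings exactly. These are more dispersed than the true loadings, so the hedge is too small by a fraction of order $1/T$. This error does not average out over assets, and it leaves a variance of order $T^{-2}$.

The effect is visible in Table 1 of CDSZ. The second row below is their mean relative risk $\mathbb{RR}=\sqrt{\mathbb V(\widehat\omega)/\mathbb V(\omega^*)}-1$ for $N=1000$. The third row is only a rough check, since it squares a mean, but it is nearly constant.

| $T$ | 22 | 44 | 63 |
|---|---|---|---|
| $\mathbb{RR}$ | 1.099 | 0.366 | 0.206 |
| $T^2\{(1+\mathbb{RR})^2-1\}$ | 1648 | 1676 | 1804 |

### 1.2 Going below the Floor

When $\Psi$ is a multiple of the identity, the shortfall can be estimated and removed. For general $\Psi$, it depends on the amount of noise that happens to lie along the factor path. That noise is confounded with the loadings even if $N=\infty$. We show that it can be predicted from the rest of the spectrum, and we find the best possible accuracy.

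Let $\Omega=I_N$. Let $\mu_N$ and $\Gamma_N$ be the cross-sectional mean and covariance matrix of the loadings. Our main result is that, for i.i.d. Gaussian factors, the minimax OOS variance over all portfolio rules is asymptotically
$$
\mathbb V(\omega^*)+\frac{3(r+1)(b-a)^2}{4\pi^2}\cdot\frac{\|\Gamma_N^{-1}\mu_N\|^2}{T^3}. \tag{2}
$$
There is no upper restriction on $N$ when the factors are pervasive. An explicit family of portfolios approaches (2) without knowledge of $\Psi$, $a$, $b$ or $r$.

### 1.3 Contributions and Outline

We make three contributions. First, we show that the growth condition of CDSZ is necessary for every zero variance rule, and that ZVP is minimax among such rules. Second, we construct a portfolio with a floor of order $T^{-3}$ and derive the limiting distribution of its variance. Third, we prove matching lower bounds for all rules, both globally and near each spectrum of $\Psi$. The floors are as follows, in units of $\|\Gamma_N^{-1}\mu_N\|^2$.

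| Rules | Factors | Serial covariance | Floor |
|---|---|---|---|
| zero variance | i.i.d. Gaussian | known, with spectrum $\nu$ | $(\int x^{-1}d\nu)^{-2}\,T^{-2}$ |
| all | fixed path | spectrum in $[a,b]$ | $\frac14(b-a)^2\,T^{-2}$ |
| all | i.i.d. Gaussian | spectrum near $\nu$ | $(r+1)\Phi(\nu)^{-1}\,T^{-3}$ |
| all | i.i.d. Gaussian | spectrum in $[a,b]$ | $\frac{3}{4\pi^2}(r+1)(b-a)^2\,T^{-3}$ |

Here $\Phi$ is the free Fisher information of Voiculescu (1993).

The closest earlier work concerns the dispersion bias. Goldberg, Papanicolaou and Shkolnik (2022) show that principal component portfolios retain factor risk when $T$ is fixed and $N\to\infty$, and they correct the bias. Gurdogan and Shkolnik (2024) treat several factors and leave rates open. Related corrections are the noise reduction method of Yata and Aoshima (2012), negative ridge penalties (Kobak, Lomond and Sanchez, 2020; Tsigler and Bartlett, 2023), and de-floored principal component regression (Zhao, 2026). These methods subtract a single noise level. The idea of such a correction is theirs, and Theorem 2(ii) below is close to their results. Our contribution concerns a general $\Psi$ and the limits on all rules.

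Combinations of ridge portfolios appear in Kelly, Malamud, Pourmohammadi and Trojani (2023). Optimal spectral filters for independent observations are studied by Lecoiu, Mukherjee and Sur (2026) and Lu, Goodhill and Hu (2026). Our use of the reciprocal Stieltjes transform follows Benaych-Georges and Nadakuditi (2011). Invariant ensembles like our least favorable prior serve as noise models in Barbier, Camilli, Mondelli and Sáenz (2023). To our knowledge, the threshold $T^3$ and the constant in (2) are new.

Section 2 constructs the portfolio and states the results, and Section 3 concludes. All proofs are in Appendix A. The paper is theoretical and reports no new simulations.

## 2 Theory

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x\wedge y$ for $\min(x,y)$. The Wasserstein-1 distance is $d_W$. Contours are oriented counterclockwise. A *rule* is a measurable map from the data $R$ to $\Delta_N$. It is a *zero variance rule* if $R^\top\omega=0$ almost surely.

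### 2.1 The Model and the Ridge Path

Put
$$
\mu_N=B^\top\mathbf 1/N,\qquad \widetilde B=B-\mathbf 1\mu_N^\top,\qquad \Gamma_N=\widetilde B^\top\widetilde B/N,\qquad v_N=\Gamma_N^{-1}\mu_N .
$$
As in CDSZ, the factors have strength $N^\delta$ for some $\delta\in(0,1]$. Write $s=N^{\delta-1}$.

**Assumption 1.**

(i). In (1), $Z$ has i.i.d. standard Gaussian entries and is independent of $F$. The eigenvalues of $\Omega$ are bounded away from zero and infinity, and $\operatorname{tr}\Omega=N$. The eigenvalues of $\Psi$ lie in $[a,b]$, where $0<a<b$ are fixed. Their empirical distribution $\nu_T$ converges weakly to $\nu$.

(ii). The number $r$ is fixed, and $FF^\top/T\to I_r$ in probability.

(iii). $\mu_N/\sqrt s\to\mu\ne0$ and $\Gamma_N/s\to\Gamma$, where $\Gamma$ is positive definite.

(iv). $T\to\infty$, $N/T\to\infty$ and $sT\to\infty$.

**Assumption 2.** The columns of $F$ are i.i.d. $\mathcal N(0,I_r)$.

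Assumption 1(iii) says that $\mathbf 1$ is neither close to the loading space nor orthogonal to it. The condition $sT\to\infty$ reads $N^\delta\gg N/T$. It is weaker than the condition $N^{\delta/2}\gg N/T$ of CDSZ, and it is automatic when $\delta=1$. Assumption 2 is imposed only where stated.

The factor-eliminating weight of CDSZ is $\omega_V=N^{-1}(\mathbf 1-\widetilde Bv_N)$. It satisfies $B^\top\omega_V=0$ and $\|\omega_V\|^2=(1+\mu_N^\top v_N)/N$. Define
$$
V_N^*=\frac{1+\mu^\top\Gamma^{-1}\mu}{N},\qquad A_N=N^{1-\delta}\|\Gamma^{-1}\mu\|^2,\qquad e=\frac{\Gamma^{-1}\mu}{\|\Gamma^{-1}\mu\|}.
$$
Then $v_N/\sqrt{A_N}\to e$. If $\Omega=I_N$, both $\mathbb V(\omega_V)$ and $\mathbb V(\omega^*)$ equal $V_N^*\{1+o(1)\}$; see (A.9).

Our portfolios are built from the equal-weight return $m=R^\top\mathbf 1/N$, the demeaned returns $X=R-\mathbf 1m^\top$, and the $T\times T$ matrix $C=X^\top X/N$. For complex $z$ outside the spectrum of $C$, let
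$$
\omega(z)=N^{-1}\{\mathbf 1-X(C-zI_T)^{-1}m\}. \tag{3}
$$

**Lemma 1.** *Suppose $C$ is invertible. Then $\omega(0)$ is the ZVP weight $\widehat\omega$. For $\tau>0$, the weight $\omega(-\tau T/N)$ minimizes the ridge objective $T^{-1}\|R^\top\omega\|^2+\tau\|\omega\|^2$ over $\Delta_N$.*

In all minimax statements we take $\Omega=I_N$, maintain Assumption 1(iv), and let the loadings range over
$$
\mathcal B_N=\{B:\ \|\mu_N/\sqrt s-\mu\|+\|\Gamma_N/s-\Gamma\|\le(sT)^{-1/2}\}.
$$
Given a family of rules, a family of models and a positive sequence $\mathcal R_N$, consider
$$
\inf_{\text{rules}}\ \sup_{\text{models}}\ \mathbb E\left[M\wedge\frac{\mathbb V(\omega)}{\mathcal R_N}\right]. \tag{4}
$$
We call $\mathcal R_N$ a *lower bound* if $\lim_{M\to\infty}\liminf_{T\to\infty}$ of (4) is at least one. We call it the *minimax variance* if, in addition, $\lim_{M\to\infty}\limsup_{T\to\infty}$ of (4) is at most one. The truncation is the usual one in asymptotic minimax theory. Our lower bounds hold a fortiori without it.

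### 2.2 Why Not Interpolate

All of our lower bounds start from the following finite-sample fact.

**Proposition 1.** *Fix $F$, $\Omega$, $\Psi$, a vector $\mu_*$ and a positive definite matrix $\Gamma_*$. Let $B=\mathbf 1\mu_*^\top+\Omega^{1/2}Y\Gamma_*^{1/2}$, where $Y$ is an $N\times r$ standard Gaussian matrix independent of $Z$. Put $g_*=F^\top\mu_*$ and $C_*=F^\top\Gamma_*F+\Psi$.*

*Given $\Omega$, the law of $R$ depends only on $(g_*,C_*)$. For every rule, the exposure $B^\top\omega$ is conditionally Gaussian given $R$, with mean*
$$
u=\mu_*-\Gamma_*\beta,\qquad \beta=FC_*^{-1}(g_*-R^\top\omega). \tag{5}
$$
*For every zero variance rule,*
$$
u=(I_r+\Gamma_*F\Psi^{-1}F^\top)^{-1}\mu_* . \tag{6}
$$

The right side of (6) depends neither on $N$ nor on the choice of interpolator. Changing the norm that is minimized cannot reduce it, even with knowledge of $\Omega$.

**Theorem 1.** *Suppose Assumption 1 holds, and either Assumption 2 holds or $\Psi=I_T$. Let $\psi_H=(\int x^{-1}d\nu)^{-1}$.*

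*(i). The ZVP weight satisfies*
$$
\mathbb V(\widehat\omega)=\left\{\mathbb V(\omega_V)+\psi_H^2\frac{A_N}{T^2}\right\}\{1+o_p(1)\}.
$$

*(ii). Among zero variance rules, with $\Psi$ known, the minimax variance is $V_N^*+\psi_H^2A_N/T^2$.*

The ratio of the second term to the first has order $N^{2-\delta}/T^2$. It vanishes exactly when $N^{\delta/2}\gg N/T$. The condition of CDSZ thus marks the boundary of what interpolation can achieve.

### 2.3 The Extrapolated Portfolio

For a compactly supported probability measure $\nu$, let
$$
G_\nu(z)=\int\frac{d\nu(x)}{z-x},\qquad \kappa_\nu(z)=\frac1{G_\nu(z)} .
$$
Under Assumption 2, the exposure of $\omega(z)$ is approximately $-\kappa_\nu(z)v_N/T$. Thus $-\kappa_\nu(z)$ is the effective ridge penalty. At the ZVP it equals $\psi_H>0$, although the nominal penalty is zero. We use Cauchy's formula to extrapolate the ridge path to $\kappa_\nu=0$. There are many such extrapolations, and we select the least noisy one.

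For $l\ge1$, let $h_{l,\nu}$ be the polynomial part of the Laurent expansion of $\kappa_\nu^l\kappa_\nu'$ at infinity. These are the free Appell polynomials of Anshelevich (2004). If $\bar x=x-\int t\,d\nu(t)$ and $m_j$ is the $j$th central moment, the first three are
$$
\bar x,\qquad \bar x^2-m_2,\qquad \bar x^3-2m_2\bar x-m_3 .
$$
Fix an order $K\ge1$. Set $c_1=1$, and let $c_2,\ldots,c_K$ solve
$$
J_K(\nu)=\min_{c_2,\ldots,c_K}\ \int\Big(\sum_{l=1}^Kc_lh_{l,\nu}\Big)^2d\nu+\frac1K\sum_{l=2}^Kc_l^2 . \tag{7}
$$
Denote the value of the integral at the minimizer by $\sigma_K^2(\nu)$.

> **Algorithm: Extrapolated portfolio.** Input: $R$ and $K$. Output: $\check\omega_K$.
>
> Step 1. Compute the eigenvalues $\lambda_1\ge\cdots\ge\lambda_T$ of $C$. Let $\hat r$ maximize $\lambda_j/\lambda_{j+1}$, following Ahn and Horenstein (2013). Let $\hat\nu$ be the empirical distribution of $\lambda_{\hat r+1},\ldots,\lambda_T$.
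>
> Step 2. Solve (7) for $\hat\nu$ to obtain $\hat c_1,\ldots,\hat c_K$. With $\hat\kappa=\kappa_{\hat\nu}$, set $k(z)=\sum_{l=1}^K\hat c_l\,\hat\kappa(z)^{l-2}\hat\kappa'(z)$.
>
> Step 3. On a circle centered at zero with radius in $(\lambda_{\hat r+1},\lambda_{\hat r})$, compute
> $$\check\omega_K=\frac1{2\pi i}\oint k(z)\,\omega(z)\,dz .$$

The function $\hat\kappa$ is analytic and nonzero outside $[\lambda_T,\lambda_{\hat r+1}]$, and it behaves like $z$ at infinity. Hence the radius is immaterial and $(2\pi i)^{-1}\oint k\,dz=1$. By conjugate symmetry $\check\omega_K$ is real, so it belongs to $\Delta_N$.

No numerical integration is needed. Let $k_+$ be the polynomial part of $k$ at infinity. By the residue theorem, Step 3 replaces the $j$th eigenvalue of $(C-zI_T)^{-1}$ in (3) by $k(\lambda_j)-k_+(\lambda_j)$ for $j\le\hat r$, and by $-k_+(\lambda_j)$ otherwise.

The free Fisher information of a measure $\nu$ with density $\rho$ is
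$$
\Phi(\nu)=\frac{4\pi^2}{3}\int\rho(x)^3\,dx .
$$
We set $\Phi(\nu)=\infty$ if $\nu$ has no density in $L^3$.

**Lemma 2.** *As $K\to\infty$, $\sigma_K^2(\nu)\to1/\Phi(\nu)$ for every probability measure $\nu$ on $[a,b]$. Moreover,*
$$
\sup_\nu\sigma_K^2(\nu)\to\max_\nu\frac1{\Phi(\nu)}=\frac{3(b-a)^2}{4\pi^2},
$$
*and the uniform distribution attains the maximum.*

**Theorem 2.** *Suppose Assumption 1 holds and $K$ is fixed.*

*(i). For any factor process, $\mathbb V(\check\omega_K)=\mathbb V(\omega_V)\{1+o_p(1)\}+O_p(A_N/T^2)$.*

*(ii). If $\Psi$ is a multiple of $I_T$, then $\mathbb V(\check\omega_K)=\mathbb V(\omega_V)\{1+o_p(1)\}$.*

*(iii). Suppose the columns of $F$ are independent, with mean zero, covariance $I_r$ and uniformly bounded fourth moments. Then*
$$
\mathbb V(\check\omega_K)=\mathbb V(\omega_V)\{1+o_p(1)\}+\frac{A_N}{T^3}\,\zeta_T,\qquad \zeta_T=O_p(1).
$$
*Under Assumption 2, $\zeta_T$ converges in distribution to $\sigma_K^2(\nu)(2\chi_1^2+\chi_{r-1}^2)$, where the two chi-squared variables are independent. The limit has mean $(r+1)\sigma_K^2(\nu)$.*

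Part (i) shows that extrapolation retains the rate of ZVP whatever the factors do. Part (ii) covers the error model of CDSZ, where the floor disappears. Part (iii) is the upper half of (2).

*Remark 1.* The portfolio with $K=1$ adjusts only the leading eigenvalues, like the corrections discussed in Section 1.3. Its constant $\sigma_1^2(\nu)$ is the variance of $\nu$, with worst case $(b-a)^2/4$. This exceeds the optimal worst case by the factor $\pi^2/3$. The terms with $l\ge2$ have zero total weight and act as control variates. They use eigenvectors that principal component methods discard.

*Remark 2.* A matrix $\widehat\Omega$ independent of $R$ can be incorporated as in the refined ZVP of CDSZ. Choose an orthogonal $O$ with $O\widehat\Omega^{-1/2}\mathbf 1=c\mathbf 1$. Apply the algorithm to $O\widehat\Omega^{-1/2}R$, and map its output $\omega$ to $\widehat\Omega^{-1/2}O^\top\omega/c$. This transformation preserves the ratio to the oracle variance. If $\|\widehat\Omega-\Omega\|=o_p(1)$ and the transformed loadings satisfy Assumption 1(iii), then Theorem 2 holds with $\mathbb V(\omega^*)$ in place of $\mathbb V(\omega_V)$, and with the transformed $A_N$ divided by $c^2$.

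### 2.4 The Minimax Variance

The next theorem is our main result. It places no restriction on the rules.

**Theorem 3.**

*(i). Under Assumption 2, let $\Psi$ range over all symmetric matrices with eigenvalues in $[a,b]$. The minimax variance is*
$$
V_N^*+\frac{3(r+1)(b-a)^2}{4\pi^2}\cdot\frac{A_N}{T^3}.
$$
*For $K$ large enough, $\check\omega_K$ attains it up to any prescribed factor greater than one.*

*(ii). Under Assumption 2, fix a probability measure $\nu$ on $[a,b]$ and $\epsilon>0$. Restrict $\Psi$ further by $d_W(\nu_T,\nu)\le\epsilon$. Then*
$$
V_N^*+\frac{r+1}{\Phi(\nu)}\cdot\frac{A_N}{T^3}
$$
*is a lower bound.*

*(iii). Let $F$ be any nonrandom matrix with $FF^\top=TI_r$, and let $\Psi$ range as in (i). The minimax variance is*
$$
V_N^*+\frac{(b-a)^2}{4}\cdot\frac{A_N}{T^2}.
$$

*All three lower bounds hold even for rules that observe $F$.*

By (i), some rule achieves $\mathbb V(\omega)/\mathbb V(\omega^*)\to1$ in probability, uniformly over the class, if and only if
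$$
N^{2-\delta}\ll T^3 .
$$
With pervasive factors, $T$ observations can therefore diversify up to order $T^3$ assets, compared with $T^2$ under interpolation.

Part (ii) matches Theorem 2(iii) and Lemma 2. As $K$ grows, the extrapolated portfolio approaches the local bound at every spectrum, and it does so without knowing the spectrum.

Part (iii) gives a justification for interpolation. If the serial covariance may be aligned with the factor path, no rule improves on the order $T^{-2}$. ZVP attains that order for any factor path, by (A.4) and (A.5). In this case the condition of CDSZ is necessary for all portfolios.

## 3 Conclusion

The gain from adding assets to a short sample has a limit, and we have computed it. Zero variance portfolios stop at a variance of order $T^{-2}$. Serially independent factors make order $T^{-3}$ attainable, but only by giving up interpolation. The optimal constant is proportional to the reciprocal free Fisher information of the serial spectrum.

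Two qualifications apply. The exact constant assumes i.i.d. Gaussian factors, and we have not determined the floor for intermediate cases such as factors with unknown stationary dynamics. Also, the least favorable matrices $\Psi$ in Theorem 3(i) are dense and nonstationary. Further structure on $\Psi$ can lower the floor, as Theorem 2(ii) illustrates.

## Appendix A

### A.1 Proof of Lemma 1

Projecting a weight onto the span of $\mathbf 1$ and the columns of $R$ preserves $\mathbf 1^\top\omega$ and $R^\top\omega$, and does not increase $\|\omega\|$. The elements of $\Delta_N$ in this span are $\omega=N^{-1}(\mathbf 1-X\alpha)$. For these,
$$
R^\top\omega=m-C\alpha,\qquad \|\omega\|^2=(1+\alpha^\top C\alpha)/N .
$$
Interpolation forces $\alpha=C^{-1}m$. The ridge objective is minimized at $\alpha=(C+\tau TN^{-1}I_T)^{-1}m$. $\square$

### A.2 Proof of Proposition 1

The matrix $\Omega^{-1/2}(R-\mathbf 1g_*^\top)=Y\Gamma_*^{1/2}F+Z\Psi^{1/2}$ has i.i.d. $\mathcal N(0,C_*)$ rows. This proves the first claim. Gaussian regression, applied row by row, shows that $B$ is conditionally Gaussian with
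$$
\mathbb E[B\mid R]=\mathbf 1\mu_*^\top+(R-\mathbf 1g_*^\top)C_*^{-1}F^\top\Gamma_* .
$$
Since $\mathbf 1^\top\omega=1$, this gives (5).

Put $\mathcal I=F\Psi^{-1}F^\top$. Then $C_*\Psi^{-1}F^\top=F^\top(I_r+\Gamma_*\mathcal I)$, so $FC_*^{-1}F^\top=\mathcal I(I_r+\Gamma_*\mathcal I)^{-1}$. Substituting this and $R^\top\omega=0$ into (5) gives (6). $\square$

### A.3 Proof of Theorem 1

Steps 1 and 2 use only Assumption 1. They and Step 4 will be used again.

**Step 1: decomposition of the data.** Let $\eta=\sqrt{T/N}$. Assumption 1(iv) gives
$$
\eta\to0,\qquad \sqrt{A_N}\,\eta/T\asymp(sTN)^{-1/2}=o(N^{-1/2}). \tag{A.1}
$$
Let $E_\perp$ be the residual from projecting the columns of $E$ on the span of $(\mathbf 1,B)$. Define
$$
\widetilde F=F+N^{-1}\Gamma_N^{-1}\widetilde B^\top E,\qquad \widehat\Psi=E_\perp^\top E_\perp/N,\qquad \varepsilon=E^\top\omega_V .
$$
Direct calculation gives the exact identities
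$$
X=\widetilde B\widetilde F+E_\perp,\qquad C=\widetilde F^\top\Gamma_N\widetilde F+\widehat\Psi,\qquad m=\widetilde F^\top\mu_N+\varepsilon . \tag{A.2}
$$
Put
$$
W=\widetilde F\widetilde F^\top,\qquad U=\widetilde F^\top W^{-1/2},\qquad U_0=F^\top(FF^\top)^{-1/2},\qquad \Theta=W^{1/2}\Gamma_NW^{1/2}.
$$

The expected squared Frobenius norm of $\widetilde F-F$ is $O\{T/(sN)\}=o(T\eta^2)$. Hence $W/T\to I_r$ in probability, $\|U-U_0\|=O_p(\eta)$, and all eigenvalues of $\Theta$ have order $sT\to\infty$.

Next, $\widehat\Psi=N^{-1}\Psi^{1/2}Z^\top\Omega_\perp Z\Psi^{1/2}$ for a nonrandom positive semidefinite matrix $\Omega_\perp$ with bounded norm and trace $N+O(1)$. Bernstein's inequality on a $1/4$-net of the unit sphere in $\mathbb R^T$ gives
$$
\|Z^\top\Omega_\perp Z-(\operatorname{tr}\Omega_\perp)I_T\|=O_p(\sqrt{NT}).
$$
Thus $\|\widehat\Psi-\Psi\|=O_p(\eta)$. We work on the event, of probability tending to one, that the eigenvalues of $\widehat\Psi$ lie in $[a/2,2b]$.

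Finally, $\varepsilon\sim\mathcal N(0,\mathbb V(\omega_V)\Psi)$ is independent of $F$, and $\mathbb V(\omega_V)\asymp1/N$. In particular $\|\varepsilon\|=O_p(\eta)$.

By (A.2) and Weyl's inequalities, $\lambda_1,\ldots,\lambda_r$ have order $sT$, and the other eigenvalues of $C$ lie in $[a/2,2b]$. So with probability tending to one, $\hat r=r$ and the circle $\mathcal C=\{|z|=6b\}$ is admissible in the algorithm.

**Step 2: exposure along the ridge path.** All bounds in this step are uniform over $z\in\mathcal C\cup\{0\}$. Let
$$
\mathbf G(z)=U^\top(zI_T-\widehat\Psi)^{-1}U .
$$
On $\mathcal C$ we have $\|z\mathbf G(z)-I_r\|\le1/2$, and at zero we have $-\mathbf G(0)\succeq I_r/(2b)$. Therefore $\{\Theta^{-1}-\mathbf G(z)\}^{-1}=O_p(1)$.

Write $\alpha=(C-zI_T)^{-1}m$ and $y=W^{1/2}B^\top\omega(z)$. By (A.2), $B^\top\omega(z)=\mu_N-\Gamma_N\widetilde F\alpha$. It follows that
$$
(\widehat\Psi-zI_T)\alpha=Uy+\varepsilon,\qquad \Theta^{-1}y=W^{-1/2}v_N-U^\top\alpha .
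$$
Eliminating $\alpha$ yields
$$
y=\{\Theta^{-1}-\mathbf G(z)\}^{-1}\{W^{-1/2}v_N+U^\top(zI_T-\widehat\Psi)^{-1}\varepsilon\}. \tag{A.3}
$$

The last term in braces equals $U_0^\top(zI_T-\Psi)^{-1}\varepsilon+O_p(\eta^2)$. Its first part is $O_p(N^{-1/2})$. At $z=0$ this follows by conditioning on $F$. On $\mathcal C$, expand in powers of $1/z$ and use $\mathbb E\|U_0^\top\Psi^j\varepsilon\|=O(b^jN^{-1/2})$. The whole term is thus $o_p(\eta)$, and
$$
B^\top\omega(z)=W^{-1/2}\{\Theta^{-1}-\mathbf G(z)\}^{-1}W^{-1/2}v_N+o_p(N^{-1/2}). \tag{A.4}
$$

Also,
$$
\omega(z)-\omega_V=N^{-1}\{\widetilde B\Gamma_N^{-1}B^\top\omega(z)-E_\perp\alpha\}.
$$
By (A.3), $\|y\|=O_p\{(sT)^{-1/2}+\eta\}=o_p(1)$. This implies $\|\alpha\|=o_p(1)$ and $s^{-1/2}\|B^\top\omega(z)\|=o_p(1)$. Hence $\|\omega(z)-\omega_V\|=o_p(N^{-1/2})$. Consequently
$$
\mathbb V(\omega)=\mathbb V(\omega_V)\{1+o_p(1)\}+\|B^\top\omega\|^2 \tag{A.5}
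$$
holds for $\omega=\omega(0)$. It also holds for every real weight $(2\pi i)^{-1}\oint_{\mathcal C}k(z)\omega(z)\,dz$ for which $(2\pi i)^{-1}\oint_{\mathcal C}k\,dz=1$ and $\sup_{\mathcal C}|k|=O_p(1)$.

**Step 3: part (i).** Suppose the columns of $F$ satisfy the conditions of Theorem 2(iii). For a nonrandom symmetric matrix $H$ with trace zero, $FHF^\top$ has mean zero. Expanding the variance of each entry gives
$$
\mathbb E\|FHF^\top\|^2=O(\operatorname{tr}H^2). \tag{A.6}
$$
Apply this to $H=\Psi^{-1}-T^{-1}(\operatorname{tr}\Psi^{-1})I_T$. Under Assumption 2 we obtain
$$
F\Psi^{-1}F^\top/T\to\psi_H^{-1}I_r\quad\text{in probability}. \tag{A.7}
$$
If $\Psi=I_T$, then (A.7) is Assumption 1(ii). In either case $-\mathbf G(0)\to\psi_H^{-1}I_r$ in probability, and (A.4) gives
$$
B^\top\widehat\omega=\frac{\sqrt{A_N}}T\{\psi_He+o_p(1)\}+o_p(N^{-1/2}). \tag{A.8}
$$
Part (i) follows from (A.5).

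**Step 4: a reduction for lower bounds.** Let $\Omega=I_N$ and $B\in\mathcal B_N$. For every $\omega\in\Delta_N$,
$$
\|\omega\|^2\ge2\omega_V^\top\omega-\|\omega_V\|^2=\|\omega_V\|^2-2v_N^\top B^\top\omega/N .
$$
The last term is at most $N^{-1/2}\|v_N\|(\|B^\top\omega\|^2+N^{-1})$ in absolute value, and $N^{-1/2}\|v_N\|\to0$. Thus, uniformly in $B$ and $\omega$,
$$
\mathbb V(\omega)\ge\{1-o(1)\}(V_N^*+\|B^\top\omega\|^2). \tag{A.9}
$$

For vectors $x$ and $x'$, the parallelogram law gives
$$
\tfrac12\big(2M\wedge\|x+x'\|^2\big)+\tfrac12\big(2M\wedge\|x-x'\|^2\big)\ge M\wedge\|x\|^2 . \tag{A.10}
$$
Under the prior in Proposition 1, $B^\top\omega$ is conditionally symmetric about $u$. So for any $\tau_T>0$,
$$
\mathbb E\left[2M\wedge\frac{\|B^\top\omega\|^2}{A_N\tau_T^2}\right]\ge\mathbb E\left[M\wedge\frac{\|u\|^2}{A_N\tau_T^2}\right]. \tag{A.11}
$$

We will use only priors with $\mu_*=\sqrt s\,\mu$ and $\Gamma_*=s\Gamma+O(1/T)$. They satisfy $\mathbb P(B\in\mathcal B_N)\to1$, because both $N^{-1/2}$ and $(sT)^{-1}$ are $o\{(sT)^{-1/2}\}$. The loss in (A.11) is bounded, so the exceptional event is negligible.

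By (A.9) and (A.11), the following condition implies that $V_N^*+cA_N\tau_T^2$ is a lower bound. For each $c'<c$, there are a number $M$ and finitely many such priors with this property: for every sequence of rules, the largest right side of (A.11) over these priors has lower limit at least $c'$.

**Step 5: part (ii).** Take $\Gamma_*=s\Gamma$ and $\tau_T=1/T$. By (6) and (A.7), $T^2\|u\|^2/A_N\to\psi_H^2$ in probability for every zero variance rule. Step 4 gives the lower bound. Part (i) holds along every sequence $B\in\mathcal B_N$, which gives the upper bound. $\square$

### A.4 Proof of Lemma 2

For a continuously differentiable $h$, let $h[x,y]=\{h(x)-h(y)\}/(x-y)$, with $h[x,x]=h'(x)$. Define
$$
\mathcal L_\nu(h)=\iint h[x,y]\,d\nu(x)\,d\nu(y).
$$
For $h(x)=(z-x)^{-1}$ we have $\mathcal L_\nu(h)=G_\nu(z)^2$. We first show that
$$
\inf\Big\{\int h^2d\nu:\ h\text{ a real polynomial},\ \mathcal L_\nu(h)=1\Big\}=\frac1{\Phi(\nu)}. \tag{A.12}
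$$
This formula is known (Voiculescu, 1998; Mingo and Speicher, 2017, Chapter 8). We recall the argument for completeness.

For $y>0$, write $G_\nu(x+iy)=P_y(x)-i\pi\rho_y(x)$. Here $\rho_y$ is the convolution of $\nu$ with the Poisson kernel $p_y$. Cauchy's theorem gives $\int G_\nu(x+iy)^3dx=0$. The imaginary part of this identity is
$$
4\int P_y^2\rho_y\,dx=\frac{4\pi^2}3\int\rho_y^3\,dx . \tag{A.13}
$$

Suppose first that $\nu$ has a smooth, compactly supported density. Put $\mathcal U(x)=\int\log|x-t|\,d\nu(t)$. Symmetry of the double integral, and (A.13) with $y\downarrow0$, give
$$
\mathcal L_\nu(h)=\int2\,\mathcal U'h\,d\nu,\qquad \int(2\,\mathcal U')^2d\nu=\Phi(\nu). \tag{A.14}
$$
Hence $\mathcal L_\nu(h)^2\le\Phi(\nu)\int h^2d\nu$. Mollification does not increase $\Phi$, so this inequality extends to every $\nu$ with $\Phi(\nu)<\infty$. This proves "$\ge$" in (A.12).

Conversely, suppose the infimum is $\sigma^2>0$. The Riesz representation theorem provides a function $\xi$ with $\int\xi^2d\nu\le\sigma^{-2}$ and $\mathcal L_\nu(h)=\int h\xi\,d\nu$ for all polynomials. The identity extends to $C^1[a,b]$ by approximation. In particular,
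$$
G_\nu(z)^2=\int\frac{\xi(t)}{z-t}\,d\nu(t).
$$
Taking imaginary parts and applying the Cauchy–Schwarz inequality gives
$$
4P_y(x)^2\rho_y(x)\le\int\xi(t)^2p_y(x-t)\,d\nu(t).
$$
Integrate in $x$ and use (A.13) to get $(4\pi^2/3)\int\rho_y^3\le\sigma^{-2}$. Letting $y\downarrow0$ and using weak compactness in $L^3$, we obtain $\Phi(\nu)\le\sigma^{-2}$. This proves (A.12).

The polynomial $h_{l,\nu}$ is monic of degree $l$. On a large circle,
$$
h_{l,\nu}(x)=\frac1{2\pi i}\oint\frac{\kappa_\nu(z)^l\kappa_\nu'(z)}{z-x}\,dz . \tag{A.15}
$$
Therefore
$$
\int h_{l,\nu}\,d\nu=\frac1{2\pi i}\oint\kappa_\nu^{l-1}\kappa_\nu'\,dz=0,\qquad
\mathcal L_\nu(h_{l,\nu})=\frac1{2\pi i}\oint\kappa_\nu^{l-2}\kappa_\nu'\,dz=\mathbb I(l=1).
$$
So the finite sums $\sum_lc_lh_{l,\nu}$ with $c_1=1$ are exactly the polynomials with mean zero and $\mathcal L_\nu(h)=1$. Subtracting the mean of $h$ preserves the constraint in (A.12) and does not increase the objective. It follows that
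$$
1/\Phi(\nu)\le\sigma_K^2(\nu)\le J_K(\nu)\downarrow1/\Phi(\nu).
$$

The coefficients of $h_{l,\nu}$ are polynomials in the moments of $\nu$, and (7) is strictly convex. Thus both its minimizer and its value $J_K$ are continuous in those moments. For $c>\sup_\nu1/\Phi(\nu)$, the sets $\{\nu:J_K(\nu)\ge c\}$ are weakly compact and nested, and their intersection is empty. One of them is therefore empty. This proves convergence of the suprema.

Finally, Hölder's inequality gives $\int\rho^3\ge(b-a)^{-2}$, with equality for the uniform density. $\square$

### A.5 Proof of Theorem 2

We retain the notation of Section A.3. Let $\hat\psi_1\ge\cdots\ge\hat\psi_T$ be the eigenvalues of $\widehat\Psi$. By (A.2),
$$
\hat\psi_j\le\lambda_j\le\hat\psi_{j-r}\qquad(j>r). \tag{A.16}
$$
Hence $d_W(\hat\nu,\nu_T)=O_p(\eta+T^{-1})$. By the continuity noted in Section A.4, the coefficients of $\hat h=\sum_l\hat c_lh_{l,\hat\nu}$ converge in probability to those of the polynomial $h$ that solves (7) for $\nu$. On $\mathcal C$ we have $|zG_{\hat\nu}(z)-1|\le1/2$. So $\hat\kappa$, $1/\hat\kappa$ and $k$ are uniformly $O_p(1)$ there, and (A.5) applies to $\check\omega_K$. It remains to study the exposure.

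Part (i) is immediate from (A.4).

For the other parts, define
$$
D(z)=\mathbf G(z)-G_{\hat\nu}(z)I_r,\qquad \bar D=\sup_{\mathcal C}\|D(z)\|,\qquad Q(z)=\{\Theta^{-1}-G_{\hat\nu}(z)I_r\}^{-1}.
$$
Since $\|\Theta^{-1}\|=o_p(1)$, with probability tending to one we have the uniformly convergent expansion
$$
Q(z)=-\sum_{j\ge0}\hat\kappa(z)^{j+1}\Theta^{-j}=-\hat\kappa(z)I_r+o_p(1).
$$
Every term of $k(z)Q(z)$ is a constant matrix times $\hat\kappa^n\hat\kappa'$ with $n\ge0$. Each such term is a derivative, so
$$
\oint_{\mathcal C}k(z)Q(z)\,dz=0 .
$$
This exact cancellation removes the bias to all orders in $\Theta^{-1}$.

The resolvent identity gives $(\Theta^{-1}-\mathbf G)^{-1}=Q+QDQ+O_p(\bar D^2)$. Inserting this into (A.4), we find
$$
B^\top\check\omega_K=W^{-1/2}\left\{\frac1{2\pi i}\oint_{\mathcal C}k\hat\kappa^2D\,dz+o_p(1)\bar D+O_p(\bar D^2)\right\}W^{-1/2}v_N+o_p(N^{-1/2}). \tag{A.17}
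$$

If $\Psi=\psi I_T$, then all $\hat\psi_j$ lie within $O_p(\eta)$ of $\psi$. By (A.16), so do all $\lambda_j$ with $j>r$. Thus $\bar D=O_p(\eta)$, and (A.1) gives $B^\top\check\omega_K=o_p(N^{-1/2})$. This proves (ii).

For (iii), we have $D=D_0+O_p(\eta+T^{-1})$ uniformly on $\mathcal C$, where
$$
D_0(z)=U_0^\top(zI_T-\Psi)^{-1}U_0-G_{\nu_T}(z)I_r .
$$
Expand $D_0$ in powers of $1/z$, and apply (A.6) to $H=\Psi^j-T^{-1}(\operatorname{tr}\Psi^j)I_T$, for which $\operatorname{tr}H^2\le Tb^{2j}$. This gives $\sup_{\mathcal C}\|D_0\|=O_p(T^{-1/2})$. By (A.15),
$$
\frac1{2\pi i}\oint_{\mathcal C}k\hat\kappa^2D_0\,dz=U_0^\top\Big\{\hat h(\Psi)-\Big(\int\hat h\,d\nu_T\Big)I_T\Big\}U_0 .
$$
Each monomial contributes $O_p(T^{-1/2})$. So $\hat h$ may be replaced by $h$ at a cost of $o_p(T^{-1/2})$. By (A.1), the terms of order $\eta$ contribute $o_p(N^{-1/2})$ to (A.17). Writing $\bar h=\int h\,d\nu_T$, we conclude that
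$$
B^\top\check\omega_K=\frac{\sqrt{A_N}}{T^{3/2}}\{\xi_T+o_p(1)\}+o_p(N^{-1/2}),\qquad
\xi_T=T^{-1/2}F\{h(\Psi)-\bar hI_T\}F^\top e .
$$
By (A.6), $\xi_T=O_p(1)$. Together with (A.5), this proves the expansion in (iii) with $\zeta_T=\|\xi_T\|^2+o_p(1)$.

Now impose Assumption 2. Let $\psi_j$ be the eigenvalues of $\Psi$, and let $\phi_j$ be the image under $F$ of the $j$th eigenvector. The $\phi_j$ are i.i.d. $\mathcal N(0,I_r)$, and
$$
\xi_T=T^{-1/2}\sum_{j=1}^T\{h(\psi_j)-\bar h\}(\phi_j\phi_j^\top-I_r)e .
$$
Lyapunov's theorem gives the limit $\mathcal N\{0,\sigma_K^2(\nu)(I_r+ee^\top)\}$. Its squared norm has the stated law. $\square$

### A.6 Proof of Theorem 3

**Step 1: upper bounds.** For (i), fix $K$ and $M$, and take any sequence of models. Every subsequence has a further subsequence along which $\nu_T$ and $V_N^*/\mathcal R_N$ converge, where $\mathcal R_N$ is the claimed minimax variance. Theorem 2(iii) then gives
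$$
\limsup\ \mathbb E\left[M\wedge\frac{\mathbb V(\check\omega_K)}{\mathcal R_N}\right]\le\max\left\{1,\ \frac{\sup_\nu\sigma_K^2(\nu)}{3(b-a)^2/(4\pi^2)}\right\}.
$$
By Lemma 2, the right side tends to one as $K\to\infty$.

For (iii), let $\psi_0=(a+b)/2$ and $d=(b-a)/2$. Average $\omega(z)$ over $\mathcal C$ with $k(z)=(z-\psi_0)^{-1}$. The function $\mathbf G(z)^{-1}$ is analytic for $|z|\ge6b$ and equals $zI_r-U^\top\widehat\Psi U+O(1/z)$ at infinity. Hence
$$
\frac1{2\pi i}\oint_{\mathcal C}\frac{\{\Theta^{-1}-\mathbf G(z)\}^{-1}}{z-\psi_0}\,dz=U^\top\widehat\Psi U-\psi_0I_r+o_p(1).
$$
This matrix has norm at most $d+o_p(1)$. The upper bound follows from (A.4) and (A.5).

**Step 2: from portfolios to estimation.** Let $\tau_T$ be either $T^{-1}$ or $T^{-3/2}$. For a fixed symmetric $r\times r$ matrix $\theta$, use the prior of Proposition 1 with
$$
\mu_*=\sqrt s\,\mu,\qquad \Gamma_*=s\Gamma+\tau_T\theta .
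$$
Given a rule, which may depend on $F$, take $\beta$ from (5) and set
$$
\hat t=\frac{\sqrt s\,\mu-s\Gamma\beta}{\tau_T\sqrt{A_N}} .
$$
This is a function of $(F,C_*,R)$ that does not involve $\theta$. By (5),
$$
\frac{u}{\tau_T\sqrt{A_N}}=\hat t-\frac{\theta\beta}{\sqrt{A_N}} .
$$
If $\|u\|^2\le MA_N\tau_T^2$, then $\beta=\Gamma_*^{-1}(\mu_*-u)$ satisfies $\beta/\sqrt{A_N}=e+O(\tau_T/s)=e+o(1)$. Otherwise the truncated loss equals $M$. In both cases,
$$
M\wedge\frac{\|u\|^2}{A_N\tau_T^2}\ \ge\ \big(M\wedge\|\hat t-\theta e\|^2\big)-o(1), \tag{A.18}
$$
where the $o(1)$ is nonrandom and does not depend on the rule. By Step 4 of Section A.3, it suffices to bound from below the error in estimating $\theta e$ from $(F,C_*,R)$.

**Step 3: the lower bound in (iii).** Take $\tau_T=1/T$ and the two models
$$
\theta=\pm dI_r,\qquad \Psi=\psi_0I_T\mp dF^\top F/T .
$$
Since $F^\top F/T$ is a projector, both matrices $\Psi$ have eigenvalues in $[a,b]$. The two models share the same $(g_*,C_*)$, so $\hat t$ has the same law under both. For $M\ge2d^2$, inequality (A.10) shows that the average of $M\wedge\|\hat t-de\|^2$ and $M\wedge\|\hat t+de\|^2$ is at least $d^2$. This proves (iii).

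It remains to prove (ii), because the lower bound in (i) follows from it by taking $\nu$ uniform. If $\Phi(\nu)=\infty$, then (ii) follows from (A.9). Assume from now on that $\Phi(\nu)<\infty$.

**Step 4: a prior for $\Psi$.** Contract $\nu$ slightly toward $\psi_0$ and mollify it. This changes $\nu$ arbitrarily little in $d_W$, and increases $\Phi$ by an arbitrarily small factor. We may therefore assume that $\nu$ has a smooth density supported in an interval $[a',b']\subset(a,b)$.

Let $\mathcal U$ be as in (A.14). Choose a smooth function $\varphi_0$ that vanishes on $[a',b']$ and is positive elsewhere, and put $\varphi=2\,\mathcal U+\varphi_0$. By (A.14),
$$
\int(\varphi')^2d\nu=\mathcal L_\nu(\varphi')=\Phi(\nu). \tag{A.19}
$$
Draw $\Psi$, independently of $(F,Y,Z)$, from the density
$$
\pi_T(\Psi)\propto\exp\{-\tfrac T2\operatorname{tr}\varphi(\Psi)\}\ \mathbb I(aI_T\preceq\Psi\preceq bI_T)
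$$
on real symmetric matrices. Its eigenvalues have joint density on $[a,b]^T$ proportional to
$$
\prod_{i<j}|\psi_i-\psi_j|\,\exp\Big\{-\frac T2\sum_j\varphi(\psi_j)\Big\}.
$$
We need three properties of this prior.

*(a) $d_W(\nu_T,\nu)\to0$ in probability.* For a continuous potential $\varphi$ on a compact interval, the empirical measure of this ensemble converges weakly in probability to the unique probability measure $\gamma$ that minimizes
$$
\int\varphi\,d\gamma-\iint\log|x-y|\,d\gamma(x)\,d\gamma(y);
$$
see Ben Arous and Guionnet (1997) and Borot and Guionnet (2013, Theorem 1.1). For our $\varphi$, this functional equals a constant plus
$$
\int\varphi_0\,d\gamma-\iint\log|x-y|\,d(\gamma-\nu)(x)\,d(\gamma-\nu)(y).
$$
The logarithmic energy of a signed measure of total mass zero is nonnegative, so the minimizer is $\nu$. In particular, the prior concentrates on the class in (ii).

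*(b) With probability tending to one, all eigenvalues stay a fixed distance from $a$ and $b$.* Let $\mathcal O$ be a closed neighborhood of $\{a,b\}$ in $[a,b]$ that is disjoint from $[a',b']$. Put $\iota=\min_{\mathcal O}\varphi_0/8>0$.

Let $\nu_{-j}$ be the empirical measure of the eigenvalues other than $\psi_j$, and put $\mathcal U_{-j}(x)=\int\log|x-t|\,d\nu_{-j}(t)$. Given those eigenvalues, $\psi_j$ has density proportional to
$$
\exp\big[(T-1)\{\mathcal U_{-j}(x)-\mathcal U(x)\}-\mathcal U(x)-T\varphi_0(x)/2\big].
$$
Suppose $d_W(\nu_{-j},\nu)$ is below a sufficiently small constant. Then $\mathcal U_{-j}-\mathcal U\le\iota$ on $[a,b]$. To see this, bound the logarithm above by a Lipschitz truncation and use the bounded density of $\nu$. Also, the average of $\mathcal U_{-j}-\mathcal U$ over $[a',b']$ is at least $-\iota$, because $t\mapsto\int_{a'}^{b'}\log|x-t|\,dx$ is continuous.

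By Jensen's inequality, the normalizing integral is at least a constant times $\exp(-\iota T)$. The conditional probability of $\psi_j\in\mathcal O$ is therefore $O\{\exp(-2\iota T)\}$. By (a), all $\nu_{-j}$ are simultaneously close to $\nu$ with probability tending to one. A union bound proves (b).

*(c) $\operatorname{tr}\varphi'(\Psi)=O_p(1)$.* On the event in (b), Taylor's formula gives
$$
\pi_T(\Psi\mp I_T/T)/\pi_T(\Psi)=\exp\{\pm\tfrac12\operatorname{tr}\varphi'(\Psi)+O(1)\},
$$
with a nonrandom bound on the remainder. Each ratio has expectation at most one. Markov's inequality proves (c).

**Step 5: local asymptotic normality.** Take $\tau_T=T^{-3/2}$ in Step 2. Then
$$
C_*=sF^\top\Gamma F+H_\theta+\Psi,\qquad H_\theta=T^{-3/2}F^\top\theta F .
$$
Let $\mathbb P_\theta$ be the law of $(F,C_*,R)$. By Proposition 1, the law of $R$ given $(F,C_*)$ does not depend on $\theta$. So under $\mathbb P_0$, the likelihood ratio is $\pi_T(\Psi-H_\theta)/\pi_T(\Psi)$.

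The matrix $H_\theta$ has rank at most $r$ and norm $O_p(T^{-1/2})$. By (b), the indicator in $\pi_T(\Psi-H_\theta)$ equals one with probability tending to one.

Extend $\varphi$ from $[a,b]$ to a smooth function with compact support. Its Fourier representation and Duhamel's formula bound the third derivative of $t\mapsto\operatorname{tr}\varphi(\Psi-tH_\theta)$ by $O(r\|H_\theta\|^3)$. Define $\phi_j$ as in Section A.5. Given $\Psi$, these vectors are i.i.d. $\mathcal N(0,I_r)$. In the eigenbasis of $\Psi$, the entries of $H_\theta$ are $T^{-3/2}\phi_i^\top\theta\phi_j$. The divided-difference formula for the second derivative of a trace function now gives
$$
\log\frac{d\mathbb P_\theta}{d\mathbb P_0}
=\frac1{2\sqrt T}\sum_j\varphi'(\psi_j)\,\phi_j^\top\theta\phi_j
-\frac1{4T^2}\sum_{i,j}\varphi'[\psi_i,\psi_j]\,(\phi_i^\top\theta\phi_j)^2+O_p(T^{-1/2}).
$$

The first term is linear in $\theta$. By (c), its conditional mean given $\Psi$ is $O_p(T^{-1/2})$. By (a), (A.19) and Lyapunov's theorem, it converges to a centered normal variable with variance $\Phi(\nu)\operatorname{tr}(\theta^2)/2$.

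The term that is subtracted has conditional mean $\mathcal L_{\nu_T}(\varphi')\operatorname{tr}(\theta^2)/4+O(1/T)$ and conditional variance $O(1/T)$. It therefore converges in probability to $\Phi(\nu)\operatorname{tr}(\theta^2)/4$.

Thus the experiments are locally asymptotically normal. In the limit experiment one observes $\theta+\Phi(\nu)^{-1/2}\mathcal W$. Here $\mathcal W$ is a symmetric matrix with independent centered Gaussian entries on and above the diagonal, of variance two on the diagonal and one off it. In particular $\mathcal We\sim\mathcal N(0,I_r+ee^\top)$.

**Step 6: conclusion.** We apply the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a locally asymptotically normal family, a linear parameter and a subconvex loss, it bounds the local maximum risk from below by the risk of the efficient Gaussian estimator in the limit experiment. Here it states that every sequence of statistics $\hat t$ satisfies
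$$
\sup_{\mathcal T}\ \liminf_{T\to\infty}\ \max_{\theta\in\mathcal T}\ \mathbb E_\theta\big[M\wedge\|\hat t-\theta e\|^2\big]\ \ge\ \mathbb E\left[M\wedge\frac{\|\mathcal We\|^2}{\Phi(\nu)}\right],
$$
where $\mathcal T$ ranges over finite sets of symmetric matrices. The right side increases to $(r+1)/\Phi(\nu)$ as $M\to\infty$.

For each fixed $\theta$, our prior on $(B,\Psi)$ concentrates on the class in (ii). Hence (A.11) and (A.18) show that, for every sequence of rules,
$$
\liminf_{T\to\infty}\ \sup_{B,\Psi}\ \mathbb E\left[2M\wedge\frac{T^3\|B^\top\omega\|^2}{A_N}\right]\ \ge\ \mathbb E\left[M\wedge\frac{\|\mathcal We\|^2}{\Phi(\nu)}\right].
$$
Combining this with (A.9) and letting $M\to\infty$ proves (ii). $\square$
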